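# Hellinger–Kantorovich barycenters between discrete measures: support and generic uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the Hellinger–Kantorovich barycenter between three Dirac measures is non-unique, and can be diffuse, for an open set of positions. We show that this is a one-dimensional effect. For finitely supported reference measures on $\mathbb R^d$, $d\ge2$, with arbitrary fixed masses and weights, the barycenter is unique for all positions of the atoms outside a closed null set. For all positions without exception, every barycenter is supported on finitely many points and straight segments. As an application, the barycenter tree of almost every point cloud in dimension $d\ge2$ is single-valued and analytic apart from finitely many scales. The proof uses Ax's transcendence theorem to turn persistent non-uniqueness into a linear relation between Fermat–Weber functions, and excludes this relation by examining their complex poles.

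## 1 Introduction

### 1.1 Overview

**Hellinger–Kantorovich barycenters.** The Hellinger–Kantorovich distance HK compares non-negative measures of arbitrary mass, by combining transport over distances up to $\pi/2$ with creation and destruction of mass, see [7, 12] and the references therein. Following the Wasserstein barycenter of Agueh and Carlier [1], Chung and Phung [8] and Friesecke, Matthes and Schmitzer [10] studied the minimizers of
$$\nu\mapsto\sum_{i=1}^N\lambda_i\,\mathrm{HK}(\mu_i,\nu)^2. \tag{1.1}$$
Minimizers exist, and they are unique if some $\mu_i$ is absolutely continuous. Empirical measures never satisfy this assumption.

**Barycenters between Dirac measures.** Wasserstein barycenters between discrete measures are supported on a finite set that is known in advance [3]. The HK barycenter behaves differently. For three Dirac measures on the line, [10, Section 6] finds a regime with infinitely many barycenters, some of them diffuse, which persists under perturbation of the points. Higher dimensions are not worked out there. They are nevertheless the natural setting for the *barycenter tree* of [10, Section 7], the family of barycenters of a point cloud at all length scales.

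Bonafini, Minevich and Schmitzer [6] allow a continuum of Dirac measures. They prove uniqueness of the dual solution and give examples without any discrete barycenter. Numerically, they observe transition regimes in which the minimizer is either non-unique or lies in a very shallow basin.

This raises the question whether the diffuse regime is a property of the HK distance or a property of the line. In particular, does a random point cloud in the plane have a well-defined barycenter?

**Outline and contribution.** We answer this question for arbitrary finitely supported $\mu_1,\dots,\mu_N$ with $n$ atoms in total. Section 2 recalls the optimality conditions.

In Section 3 we show that every barycenter is supported on finitely many points and straight segments (Theorem 3.2). Segments require three collinear atoms or two atoms at distance exactly $\pi/2$. Thus a barycenter is never spread over a curved arc, a surface or an open subset of $\mathbb R^d$, $d\geq 2$.

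Finite support does not imply uniqueness, and our main result is the following (Theorem 5.2).

> *Let $d\ge2$ and fix the masses and weights. For all positions of the atoms outside a closed Lebesgue-null set, the HK barycenter is unique and has at most $n$ atoms.*

Section 4 provides the geometric core of the proof, an independence property of the Fermat–Weber functions $\min_y\sum_aw_a|x_a-y|$. Section 5 proves the theorem and shows by examples that neither the assumption $d\ge2$ nor the exceptional set can be removed. Section 6 applies it to the barycenter tree.

**Relation to [15, 16].** The barycenter problem resembles nonparametric maximum likelihood estimation for mixtures. For Gaussian mixtures, Wang [15] proved that the estimator is finitely supported by means of Ax's theorem [4], see also [2, 13]. Section 3 follows this strategy. The additional ingredient is the Fermat–Weber point, which is what singles out collinear configurations.

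Wang [16] also proved almost sure uniqueness of the Gaussian estimator. As in that article, we start from a minimal linear dependence and differentiate with respect to the data. In the Gaussian case the derivative is another linear dependence, which immediately gives a contradiction in every dimension. No such dimension-independent argument is available for HK, since the statement is false for $d=1$. Section 4 and Steps 3–5 in the proof of Theorem 5.2 take its place.

### 1.2 Notation and preliminaries

- The set $\{1,\dots,n\}$ is partitioned into non-empty sets $A_1,\dots,A_N$, and $\mu_i=\sum_{a\in A_i}m_a\delta_{x_a}$. The masses $m_a>0$ and the weights $\lambda_i>0$, $\sum_i\lambda_i=1$, are fixed. The *configuration* is $\vec x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. Atoms of the same $\mu_i$ are distinct.
- In (1.1), $\nu$ ranges over $\mathcal M_+(\Omega)$, where $\Omega$ is a compact, convex set containing the atoms. By Lemma 2.1 the choice of $\Omega$ is irrelevant.
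- $\operatorname{Cos}(r):=\cos(\min\{r,\pi/2\})$ and $K(x):=\operatorname{Cos}(|x|)^2$. The function $K$ is $C^1$, with $\nabla K(x)=-\sin(2|x|)\,x/|x|$ for $0<|x|<\pi/2$ and $\nabla K(x)=0$ otherwise.
- If the points $x_a$, $a\in I$, are not collinear and $w_a>0$, then $y\mapsto\sum_{a\in I}w_a|x_a-y|$ is strictly convex. Its minimizer is the *Fermat–Weber point*.
- *Definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$. The function $K$ is definable. We use definable choice and analytic cell decomposition [9]. In particular, a definable set with empty interior lies in a closed null set, and an infinite definable set contains an analytic arc that is parametrized by one of the coordinates. For semialgebraic sets and their dimension we refer to [5].

We need the following form of [4, Theorem 3].

**Theorem 1.1 (Ax).** *Let $\phi_1,\dots,\phi_k$ be complex-valued analytic functions on a connected open subset of $\mathbb R^p$ that are linearly independent over $\mathbb Q$ modulo constants. Then*
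$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\phi_1,\dots,\phi_k,e^{\phi_1},\dots,e^{\phi_k})\ge k+\operatorname{rank}(\partial_i\phi_j)_{i,j}.$$

## 2 Reminder: optimality conditions

For Dirac measures the content of this section can be found in [6, 10]. We include the short extension to discrete measures.

Let $\mathcal J$ be the family of sets $J$ that contain exactly one element of each $A_i$. For $(y,J)\in\Omega\times\mathcal J$ define the *column* $k(y,J)\in\mathbb R^n$ by $k_a(y,J):=K(x_a-y)$ for $a\in J$ and $k_a(y,J):=0$ otherwise. Let $\beta_a:=\lambda_i\sqrt{m_a}$ for $a\in A_i$. For $\gamma\in\mathcal M_+(\Omega\times\mathcal J)$ set
$$u(\gamma):=\int k\,d\gamma,\qquad E(\gamma):=2\sum_a\beta_a\sqrt{u_a(\gamma)}-\|\gamma\|.$$
If $u=u(\gamma)$ has positive entries, let
$$\chi_a:=\frac{\beta_a}{\sqrt{u_a}},\qquad f_J(y):=\sum_{a\in J}\chi_aK(x_a-y).$$

**Lemma 2.1.**

1. *The barycenters are exactly the $\Omega$-marginals of the maximizers of $E$.*
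2. *All maximizers have the same $u$, and its entries are positive.*
3. *A measure $\gamma$ with $u(\gamma)\in(0,\infty)^n$ is a maximizer if and only if $f_J(y)\le1$ on $\mathbb R^d\times\mathcal J$, with equality on $\operatorname{spt}\gamma$. In this case equality can only hold in the convex hull of the atoms.*

*Proof.* The semi-coupling formula [7] states that
$$\mathrm{HK}(\mu,\nu)^2=\|\mu\|+\|\nu\|-2\max\int\operatorname{Cos}(|x-y|)\,d\sqrt{\gamma_1\gamma_2},$$
where $\gamma_1\geq0$ has first marginal $\mu$ and $\gamma_2\geq0$ has second marginal $\nu$. For $\mu=\mu_i$ we may write $\gamma_1=\sum_{a\in A_i}\delta_{x_a}\otimes\rho_a$ and $\gamma_2=\sum_{a\in A_i}\delta_{x_a}\otimes\nu_a$. Maximizing over $\rho_a$, subject to $\|\rho_a\|=m_a$, by the Cauchy–Schwarz inequality gives
$$\mathrm{HK}(\mu_i,\nu)^2=\|\mu_i\|+\|\nu\|-2\max_{\sum_{a\in A_i}\nu_a=\nu}\ \sum_{a\in A_i}\Big(m_a\int K(x_a-y)\,d\nu_a(y)\Big)^{1/2}.$$
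Every $\gamma$ with marginal $\nu$ induces such decompositions, namely $\nu_a=\sum_{J\ni a}\gamma(\cdot,J)$. Conversely, given decompositions for all $i$ are induced by $\gamma(\cdot,J)=\big(\prod_{a\in J}d\nu_a/d\nu\big)\,\nu$. This proves (1).

Uniqueness of $u$ follows from strict concavity of the square root, and positivity from its infinite slope at zero. The derivative of the concave functional $E$ in the direction $\delta_{(y,J)}$ is $f_J(y)-1$. This gives (3) with $\Omega$ in place of $\mathbb R^d$. Finally, if $y$ lies outside the convex hull of the atoms and $f_J(y)>0$, then projecting $y$ onto the hull strictly increases $f_J$. ∎

From now on $u$, $\chi$ and $f_J$ refer to a maximizer.

**Definition 2.2.** A *contact* is a pair $(y,I)$ such that, for some $J\in\mathcal J$, one has $f_J(y)=1$ and $I=\{a\in J:|x_a-y|<\pi/2\}$. The column $k(y,J)$ depends only on $(y,I)$. We write $I^*:=\{a\in I:x_a\ne y\}$.

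Let $r_a:=|x_a-y|$ and $e_a:=(x_a-y)/r_a$. Since $y$ maximizes $f_J$, every contact satisfies
$$\sum_{a\in I}\chi_a\cos(r_a)^2=1,\qquad\sum_{a\in I^*}\chi_a\sin(2r_a)\,e_a=0. \tag{2.1}$$
All terms in the first sum are positive. Therefore
$$\text{two contacts }(y,I)\text{ and }(y,I')\text{ with }I\subset I'\text{ coincide.} \tag{2.2}$$

## 3 Support of the HK barycenter

The second equation in (2.1) says that $y$ is a Fermat–Weber point, for weights that depend on the distances through a transcendental function. The next lemma allows us to hold such weights fixed.

**Lemma 3.1.** *Let $U\subset\mathbb R^p$ be an open ball, let $\rho:U\to\mathbb R^q$ be analytic and set $z:=(\cos2\rho_j,\sin2\rho_j)_{j=1}^q$. Let $S\subset\mathbb R^p\times\mathbb R^q\times\mathbb R^{2q}$ be a semialgebraic set that contains $(\xi,\rho(\xi),z(\xi))$ for all $\xi\in U$. Then for some $z^0$ the section $\{(\xi,\rho):(\xi,\rho,z^0)\in S\}$ has dimension at least $p$.*

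*Proof.* After relabelling, $\rho_1,\dots,\rho_k$ form a basis of the $\mathbb Q$-span of the $\rho_j$ modulo constants. A positive power of each $e^{2\mathrm i\rho_j}$ is then a constant times a Laurent monomial in $e^{2\mathrm i\rho_1},\dots,e^{2\mathrm i\rho_k}$. So $z(U)$ lies in a semialgebraic set $T$ of dimension at most $k$.

The functions $\xi_1,\dots,\xi_p,2\mathrm i\rho_1,\dots,2\mathrm i\rho_k$ are $\mathbb Q$-linearly independent modulo constants, as one sees by separating real and imaginary parts. Their Jacobian has rank $p$. By Theorem 1.1, they and their exponentials generate a field of transcendence degree at least $2p+k$. Discarding the $p$ functions $e^{\xi_i}$, we find that the graph of $(\rho,z)$ has a Zariski closure of dimension at least $p+k$.

A semialgebraic set has the same dimension as its Zariski closure. Hence $S\cap\{z\in T\}$ has dimension at least $p+k$, and one of its sections over $T$ has dimension at least $p$. ∎

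**Theorem 3.2 (Points and segments).** *For every $d$ and every configuration, the set $Y:=\{y:\max_Jf_J(y)=1\}$, which supports all barycenters, is a finite union of points and closed line segments. It is finite unless three atoms of three different reference measures are collinear, or two atoms of different reference measures have distance $\pi/2$.*

*Proof.* Fix $I$ and let $Y_I$ be the set of points $y$, other than the atoms, for which $(y,I)$ is a contact. This set is definable, and by (2.1) it lies in the convex hull of the $x_a$, $a\in I$. The compact set $Y$ is the union of the sets $Y_I$ and of some atoms.

**Case 1: the $x_a$, $a\in I$, are not collinear.** Assume that $Y_I$ is infinite. Then it contains an analytic arc $\xi\mapsto y(\xi)$, where $\xi$ is one of the coordinates of $y$. Set $\rho_a(\xi):=|x_a-y(\xi)|$ for $a\in I$. By (2.1), $y(\xi)$ is the Fermat–Weber point for the positive weights $\chi_a\sin2\rho_a(\xi)$. Hence $(\xi,\rho(\xi))$ is a semialgebraic function of $z(\xi)$. The graph of this function is a set $S$ as in Lemma 3.1, with $p=1$, whose sections contain at most one point. This is a contradiction, so $Y_I$ is finite.

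**Case 2: the $x_a$, $a\in I$, are collinear.** Then $Y_I$ is a definable subset of a line, hence a finite union of points and intervals. If it contains an interval, then $|I|\ge2$. Suppose that $I=\{a,b\}$ and identify the line with $\mathbb R$. The function $\chi_a\cos(x_a-y)^2+\chi_b\cos(x_b-y)^2$ is constant on an interval only if $\chi_ae^{2\mathrm ix_a}+\chi_be^{2\mathrm ix_b}=0$. As $|x_a-x_b|<\pi$, this forces $|x_a-x_b|=\pi/2$. ∎

For Dirac reference measures the proof shows more: the line through a segment of $Y$ contains *every* atom that is closer than $\pi/2$ to the segment. So wherever the barycenter is diffuse, the data within reach are one-dimensional.

## 4 Linear relations between Fermat–Weber functions

Throughout this section $d\ge2$, and we only consider real configurations in which no three atoms are collinear.

### 4.1 Stars and self-stresses

Let $w\in[0,\infty)^n$ have support $I$ with $|I|\ge2$. A point $y\notin\{x_a:a\in I\}$ is a *centre* for $w$ if $\sum_{a\in I}w_ae_a=0$. If a centre exists, we call $w$ a *star* and define its *force* and its *Fermat–Weber function* by
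$$P:=(w_ae_a)_{a\in I},\qquad\Phi(\vec x):=\min_y\sum_{a\in I}w_a|x_a-y|.$$
We extend $P$ by zero to an element of $(\mathbb R^d)^n$.

For $|I|\ge3$ the centre is unique. It depends analytically on $\vec x$, because the Hessian
$$H=\sum_{a\in I}H_a,\qquad H_a:=\frac{w_a}{r_a}(\mathrm{Id}-e_ae_a^\top),$$
is positive definite. For $I=\{a,b\}$ one has $w_a=w_b$, the centres fill the open segment, and $\Phi=w_a|x_a-x_b|$. In both cases $P=\nabla\Phi$.

A star is *elementary* if $|I|=2$, or if $d=2$, $|I|=4$ and its four forces cancel in two pairs. The cancelling pairs are the *bars* of the star. Elementary stars do satisfy linear relations, since the function $\Phi$ of two crossing bars is the sum of the functions of the single bars.

**Definition 4.1.** Stars $w^1,\dots,w^L$, $L\ge1$, with supports $I_j$ and signs $\varepsilon_j\in\{\pm1\}$ form a *reduced self-stress* at $\vec x$ if $\sum_j\varepsilon_jP^j=0$ and

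- (R1) no two $w^j$ with $|I_j|\ge3$ are proportional,
- (R2) no two elementary stars have a common bar.

This is a semialgebraic condition on $(\vec x,w^1,\dots,w^L)$.

**Proposition 4.2.** *For fixed $w^j$ and $\varepsilon_j$, the set of configurations at which they form a reduced self-stress has empty interior.*

We will continue the force of one star to a complex hypersurface on which it has a pole, and show that only a star with proportional weights can cancel this pole.

### 4.2 Polygons and poles

Let $\langle\cdot,\cdot\rangle$ be the complex *bilinear* extension of the scalar product and let $Q(x):=\langle x,x\rangle$. Gradients are taken with respect to this form. Fix $w$ with $|I|\ge3$ and consider the space of closed polygons with side lengths $w_a$,
$$M:=\Big\{p\in(\mathbb C^d)^I:\ Q(p_a)=w_a^2,\ \ \sum_ap_a=0,\ \ \text{the }p_a\text{ are not all parallel}\Big\}.$$
The equations have independent differentials at every point of $M$. So $M$ is smooth of dimension $|I|(d-1)-d$, and its connected components are irreducible. Each of them is invariant under the connected group $SO(d,\mathbb C)$.

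The force of a star is a real point of $M$. A real planar polygon can be rotated into the first coordinate plane and written as $p_a=w_a\zeta_a$ with complex numbers $|\zeta_a|=1$. Its *number of directions* is the number of distinct values of $\zeta_a^2$.

The first lemma uses the familiar bending of a polygon along a diagonal, cf. [11].

**Lemma 4.3.**

1. *For $d\ge3$, every real point of $M$ can be joined through real points of $M$ to a planar polygon. The latter can be chosen to have at least three directions, unless $|I|=4$ and all four weights are equal.*
2. *Arbitrarily close to a planar polygon with at least three directions there is one with $\sum_aw_a\zeta_a^3\ne0$.*

*Proof.* **(1):** Label the sides such that $p_1,p_2$ span a plane $\Pi$. If $p_1,\dots,p_j\in\Pi$, rotate all remaining sides by an element of $SO(d)$ that fixes $p_1+\dots+p_j$ and takes $p_{j+1}$ into $\Pi$. Such an element exists, and the stabilizer is connected. Repeating this, we reach a planar polygon without moving $p_1,p_2$.

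Suppose this polygon has only two directions. Then the sides of each direction sum to zero, so $|I|\ge4$.

If $|I|\ge5$, the polygons of $M$ in $\Pi$ form a manifold of dimension $|I|-2\ge3$. Those with two directions form a subset of dimension at most two, so a small perturbation suffices.

If $|I|=4$, we may assume $p_3=-p_1$ and $p_4=-p_2$. Rotate $p_3,p_4$ by a half-turn about $p_1+p_2$. On $\Pi$ this is a reflection, and it does not preserve both of the lines $\mathbb Rp_1$, $\mathbb Rp_2$. So it creates a third direction unless it exchanges these lines. By the law of sines, the latter implies $w_1=w_2$.

**(2):** Parametrize planar polygons by the arguments of the $\zeta_a$. The complexified tangent space is the common kernel of the linear forms $(w_a\zeta_a)_a$ and $(w_a\bar\zeta_a)_a$. If $\sum_aw_a\zeta_a^3$ vanished on a neighbourhood, differentiation would give $\zeta_a^3=g\zeta_a+g'\bar\zeta_a$ for all $a$, with some $g,g'\in\mathbb C$. Then all $\zeta_a^2$ would solve the same quadratic equation. ∎

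For a connected component $M_0$ of $M$, let $\Lambda_0$ be the Zariski closure of
$$\{(\vec x,p)\in(\mathbb C^d)^n\times M_0:\ x_a=y+t_ap_a\text{ for all }a\in I,\text{ for some }y\in\mathbb C^d,\ t\in\mathbb C^I\}.$$
This variety is irreducible. Counting parameters shows that its dimension is at most $nd$.

**Lemma 4.4.** *Assume that $M_0$ contains a real planar polygon $(w_a\zeta_a)_a$ with $\sum_aw_a\zeta_a^3\ne0$. Then there are a point $\vec x^*\in(\mathbb C^d)^n$ and holomorphic functions $h,\alpha,c_a\in\mathbb C$ $(a\in I)$ and $\ell\in\mathbb C^d\setminus\{0\}$ near $\vec x^*$ with the following properties.*

1. *$h(\vec x^*)=0$ and $c_a(\vec x^*)=\zeta_a$.*
2. *On $B:=\{h=0\}$ one has $Q(\ell)=0$ and $c_a^{-2}=\alpha+2\langle\ell,x_a\rangle$. Moreover, $\nabla h$ is a non-zero multiple of $(w_ac_a\ell)_{a\in I}$, extended by zero.*
3. *Off $B$, the graph of the two-valued function $p_a:=h^{-1/2}w_ac_a(\ell+hx_a)$ lies in $\Lambda_0$.*

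*Proof.* **Step 1: Coordinates at infinity.** Write points of $\mathbb C^d$ as $x=(x^+,x^-,x^\perp)$, where $x^\pm=x^{(1)}\pm\mathrm ix^{(2)}$ and $x^\perp\in\mathbb C^{d-2}$. Then $Q(x)=x^+x^-+Q(x^\perp)$. On $\{y^+\ne0\}$ introduce coordinates $(h,\alpha,\eta)$ by
$$y=-\ell/h,\qquad\ell:=(1,\ h\alpha-Q(\eta),\ \eta).$$
One has $Q(\ell)=h\alpha$, and therefore
$$h\,Q(x_a-y)=q_a:=\alpha+2\langle\ell,x_a\rangle+hQ(x_a).$$
Let $G:=\sum_aw_a\sqrt{q_a}$. Critical points in $y$ of $\sum_aw_a\sqrt{Q(x_a-y)}=h^{-1/2}G$ are given by
$$G-2hG_h=0,\qquad G_\alpha=0,\qquad G_\eta=0. \tag{4.1}$$

**Step 2: A solution with $h=0$.** Fix $a_0\in I$. Set $x^*_{a_0}:=(1,\bar\zeta_{a_0}^2,0)$ and $x^*_a:=(0,\bar\zeta_a^2,0)$ for the other $a\in I$. The remaining $x_a^*$ are arbitrary. At $\vec x^*$ and $(h,\alpha,\eta)=0$ choose the roots $\sqrt{q_a}=\bar\zeta_a$. There one finds
$$G=\sum_aw_a\bar\zeta_a=0,\qquad G_\alpha=\tfrac12\sum_aw_a\zeta_a=0,\qquad G_\eta=0,$$
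so (4.1) holds. Further,
$$G_h=\tfrac12w_{a_0}\bar\zeta_{a_0},\qquad G_{\alpha\alpha}=-\tfrac14\sum_aw_a\zeta_a^3,\qquad G_{\alpha\eta}=0,\qquad G_{\eta\eta}=-w_{a_0}\zeta_{a_0}\mathrm{Id}.$$
The Jacobian of (4.1) in $(h,\alpha,\eta)$ has first row $(-G_h,0,0)$, so it is block triangular and invertible. The implicit function theorem yields $h,\alpha,\eta$ as holomorphic functions of $\vec x$. Set $c_a:=1/\sqrt{q_a}$. Differentiating the first equation of (4.1) at a point of $B$ gives $G_h\nabla_{x_a}h=w_ac_a\ell$ for $a\in I$. This proves (1) and (2).

**Step 3: The component.** Off $B$ we have $p_a=w_a(x_a-y)/\sqrt{Q(x_a-y)}$. Hence $Q(p_a)=w_a^2$, and $\sum_ap_a=0$ by (4.1).

Consider configurations with all $x_a^\perp=0$. For these $G$ is even in $\eta$, so $\eta(\vec x)=0$ by uniqueness in the implicit function theorem. By (2), $h$ does not vanish identically on this subspace. The map $(x^+,x^-,x^\perp)\mapsto(h^{1/2}x^+,h^{-1/2}x^-,x^\perp)$ belongs to $SO(d,\mathbb C)$ and takes $p_a$ to
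$$w_ac_a\,(1+hx_a^+,\ \alpha+x_a^-,\ 0).$$
As $\vec x\to\vec x^*$ this tends to $w_a(\zeta_a,\bar\zeta_a,0)$, which is the given real polygon. Since $M_0$ is invariant and relatively open, $p(\vec x)\in M_0$ for some such $\vec x$ arbitrarily close to $\vec x^*$, and hence on a neighbourhood of that $\vec x$. Analytic continuation gives (3). ∎

### 4.3 Cancellation of poles

**Lemma 4.5.** *Let $w^1,\dots,w^L$ be stars with $\sum_j\varepsilon_jP^j=0$ on an open ball $U$ of configurations, and let $|I_1|\ge3$. Let $M_0$ be the component of the polygon space of $w^1$ that contains $P^1(U)$. If $M_0$ contains a real planar polygon with at least three directions, then $w^j$ is proportional to $w^1$ for some $j\ne1$.*

*Proof.* By Lemma 4.3(2), we can apply Lemma 4.4 to a polygon $(w_a^1\zeta_a)_a$ with at least three directions.

**Step 1: Analytic continuation.** On $U$, the functions $\Phi_j$ and $P^j$ are analytic and semialgebraic, hence algebraic. For $|I_j|\ge3$ the same holds for the centre $y_j$ and its distances to the $x_a$, $a\in I_j$. Choose a complex algebraic hypersurface $\Sigma$ that contains the branch points and poles of all these functions.

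The variety $\Lambda_0$ contains the graph of $P^1$ and is irreducible of dimension $nd$. After enlarging $\Sigma$, it is therefore a connected covering of the complement of $\Sigma$. So $P^1$ can be continued along a path to the function $p$ of Lemma 4.4. We continue all other functions along the same path and keep their names. All identities between them persist.

Let the path end near a point $\vec x^\dagger\in B$ that is close to $\vec x^*$ and near which $\Sigma\subset B$. Such points are dense in $B$. Near $\vec x^\dagger$ all our functions have convergent Puiseux expansions in $h$, with finitely many negative exponents and with coefficients that are holomorphic on $B$.

**Step 2: Direction of the pole.** Since $P^1$ is unbounded near $\vec x^\dagger$, so is $P^j=\nabla\Phi_j$ for some $j\ne1$. Let $\phi\,h^\vartheta$ be the first term with non-zero exponent in the expansion of $\Phi_j$. Unboundedness implies $\vartheta<1$. After moving $\vec x^\dagger$ slightly within $B$, we may assume $\phi(\vec x^\dagger)\ne0$.

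Now let $\vec x\to\vec x^\dagger$ along a curve on which the coordinates along $B$ are constant. Derivatives of the coefficients contribute $O(|h|^{\min\{\vartheta,0\}})$ to the gradient, so
$$\nabla\Phi_j=\vartheta\phi\,h^{\vartheta-1}(\nabla h+o(1)).$$
By Lemma 4.4(2) there is a scalar $\kappa\to\infty$ such that
$$P^j_a/\kappa\to w_a^1c_a\ell\quad(a\in I_1),\qquad P^j_a/\kappa\to0\quad(a\notin I_1). \tag{4.2}$$
Here and below, $c_a$ and $\ell$ are evaluated at $\vec x^\dagger$. In particular $I_1\subset I_j$, so that $|I_j|\ge3$. The centre $y=y_j$ and its distances $r_a$ satisfy
$$r_aP_a^j=w_a^j(x_a-y),\qquad r_a^2=Q(x_a-y)\qquad(a\in I_j). \tag{4.3}$$

**Step 3: The centre tends to infinity.** Otherwise $y$ converges to some $y^\dagger$. By (4.2) and (4.3), $x_a^\dagger-y^\dagger\in\mathbb C\ell$ for all $a\in I_1$. As $Q(\ell)=0$, the numbers $\langle\ell,x_a^\dagger\rangle$ then coincide, and so do the $c_a^2$. This is impossible, because $c_a^2$ is close to $\zeta_a^2$.

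Hence $y\to\infty$. Again by (4.2) and (4.3), $y=-\tau(\ell+o(1))$ for a scalar $\tau\to\infty$.

**Step 4: Comparison of the weights.** Set $R_a:=\kappa r_a/\tau$ for $a\in I_j$. By (4.3), $R_aP_a^j/\kappa\to w_a^j\ell$. With (4.2) we obtain
$$R_a\to\frac{w_a^j}{w_a^1c_a}\quad(a\in I_1),\qquad|R_a|\to\infty\quad(a\in I_j\setminus I_1). \tag{4.4}$$
The second equation in (4.3) gives, for $a,b\in I_j$,
$$R_a^2-R_b^2=\frac{\kappa^2}{\tau}\Big(2\langle\ell,x_a^\dagger-x_b^\dagger\rangle+o(1)\Big). \tag{4.5}$$
Choosing $a,b\in I_1$ with $c_a^2\ne c_b^2$, we see that $\kappa^2/\tau$ has a finite limit $g$. Then (4.5) shows that all $R_a$ are bounded, so $I_j=I_1$ by (4.4).

Let $\theta_a:=(w_a^j/w_a^1)^2$. In the limit, (4.5) says that $\theta_ac_a^{-2}-gc_a^{-2}$ does not depend on $a$. That is, $\theta_a=g+g'c_a^2$ for some $g'\in\mathbb C$.

Finally, let $\vec x^\dagger\to\vec x^*$ along a sequence on which the index $j$ is constant. The $\zeta_a^2$ are not all equal, so $g$ and $g'$ converge, and in the limit
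$$\theta_a=g+g'\zeta_a^2\qquad\text{for all }a\in I_1.$$
The $\theta_a$ are real. If $g'\ne0$, three distinct points $\zeta_a^2$ of the unit circle would lie on a straight line. Hence $g'=0$, and $w^j$ is proportional to $w^1$. ∎

*Proof of Proposition 4.2.* Assume that the stars form a reduced self-stress on an open ball $U$. Then $\sum_j\varepsilon_j\Phi_j$ is constant on $U$. After shrinking $U$, each star is either nowhere elementary, or everywhere elementary with the same bars.

**Step 1: Three directions.** By (R1), no star with $|I_j|\ge3$ satisfies the hypothesis of Lemma 4.5.

For $d=2$, each such force is itself a planar polygon, so it has only two directions. A line through the centre contains at most two atoms, and the forces along each of the two lines must cancel. So all stars are elementary.

For $d\ge3$, Lemma 4.3(1) shows that every non-elementary star has four equal weights.

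**Step 2: Four equal weights.** Let $d\ge3$ and suppose that $w^1$ is such a star, say with $I_1=\{1,2,3,4\}$ and unit weights. By (R1), every other support omits an element of $I_1$. Hence $\partial_{x_1}\partial_{x_2}\partial_{x_3}\partial_{x_4}\Phi_1=0$ on $U$.

The function $\Phi_1$ is analytic near every configuration $x_a=y+t_ap_a$ with real $p\in M$ and $t_a>0$. By Lemma 4.3(1), the identity therefore extends to these configurations for some planar $p$ and all $t_a>0$. Let $e$ be a unit vector orthogonal to the plane of $p$. Implicit differentiation gives
$$e^\top(\partial_{x_1}\partial_{x_2}\Phi_1)\,e=-e^\top H_1H^{-1}H_2\,e=-\frac1{t_1t_2\sum_{a=1}^4t_a^{-1}}.$$
The derivative $\partial_{t_3}\partial_{t_4}$ of this expression is non-zero, a contradiction.

**Step 3: Bars.** Now all stars are elementary. So $\sum_j\varepsilon_j\Phi_j$ is a linear combination of the functions $|x_a-x_b|$ over the bars. By (R2) each bar occurs once, with a non-zero coefficient. Applying $\partial_{x_a}\partial_{x_b}$ for one bar $\{a,b\}$ leaves a non-zero multiple of the orthogonal projection onto $(x_a-x_b)^\perp$. As $d\ge2$, this is a contradiction. ∎

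## 5 Generic uniqueness of the HK barycenter

### 5.1 General results

We call a configuration *degenerate* if $E$ has a maximizer with at most $2n+1$ atoms, among which there are distinct contacts with linearly dependent columns. By Lemma 2.1(3), the set $\mathcal D$ of degenerate configurations is definable.

**Lemma 5.1.** *If $\vec x\notin\mathcal D$, the barycenter is unique and has at most $n$ atoms.*

*Proof.* Suppose that the support of some maximizer $\gamma$ contains distinct contacts with dependent columns. Choose at most $n+1$ such columns $k_j$ that are still dependent. The mean $u/\|\gamma\|$ lies in the relative interior of the convex hull of $k(\operatorname{spt}\gamma)$. So for small $\delta>0$, the vector $u-\delta\sum_jk_j$ is a non-negative combination of elements of $k(\operatorname{spt}\gamma)$. By Carathéodory's theorem, $n$ elements suffice. Lemma 2.1(3) now shows that $\vec x\in\mathcal D$.

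Thus, for $\vec x\notin\mathcal D$, the contacts in the support of any maximizer have independent columns, and there are at most $n$ of them. Apply this to the average of two maximizers. Since both have the same $u$, they give the same mass to each contact, and so have the same $\Omega$-marginal. ∎

**Theorem 5.2 (Generic uniqueness).** *Let $d\ge2$. For any masses and weights, $\mathcal D$ is contained in a closed Lebesgue-null subset of $(\mathbb R^d)^n$. Outside this set the HK barycenter is unique and has at most $n$ atoms. In particular, this holds almost surely whenever the joint law of the positions is absolutely continuous.*

*Proof.* As $\mathcal D$ is definable, it suffices to show that its interior is empty. Assume the contrary.

**Step 1: Preparation.** Choose a ball $U\subset\mathcal D$ of configurations in *general position*. By this we mean that the atoms are distinct, no three are collinear, no two have distance $\pi/2$, and no point other than an atom lies on three lines spanned by atoms. This is possible since $d\ge2$.

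By definable choice and cell decomposition, after shrinking $U$ there are distinct contacts $(y_j,I_j)$ with columns $k_j$, masses $s_j>0$ and coefficients $\sigma_j$ such that
$$u=\sum_js_jk_j,\qquad\sum_j\sigma_jk_j=0,\qquad\sigma_1=1.$$
Here $\sigma$ is a linear relation with inclusion-minimal support. The functions $y_j,s_j,\sigma_j,\chi$ are analytic on $U$, while $I_j$, $I_j^*$ and the signs of the $\sigma_j$ are constant. The distances $r_{aj}:=|x_a-y_j|\in(0,\pi/2)$, $a\in I_j^*$, are then analytic as well.

By (2.1), $|I_j^*|\ne1$. If $I_j^*=\emptyset$, then $k_j$ is a coordinate vector. If $I_j^*=\{a,b\}$, then $y_j$ lies in the open segment between $x_a$ and $x_b$, and $I_j=I_j^*$.

**Step 2: A self-stress.** Differentiate the identity $\sum_{a\in I_j}\chi_aK(x_a-y_j)=1$ on $U$. The terms containing $dy_j$ cancel by (2.1), and so
$$k_j\cdot d\chi+\sum_{a\in I_j}\chi_a\nabla K(x_a-y_j)\cdot dx_a=0.$$
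Multiply by $\sigma_j$ and sum over $j$. The terms containing $d\chi$ cancel, and we find
$$\sum_{j:\,a\in I_j^*}\sigma_j\chi_a\sin(2r_{aj})\,\frac{x_a-y_j}{r_{aj}}=0\qquad\text{for every }a. \tag{5.1}$$
For each $j$ with $\sigma_j\ne0$ and $I_j^*\ne\emptyset$, set
$$w_a^j:=|\sigma_j|\,\chi_a\sin(2r_{aj})\quad(a\in I_j^*),\qquad\varepsilon_j:=\operatorname{sgn}\sigma_j.$$
There is at least one such $j$, because distinct coordinate vectors are independent. By (2.1), $w^j$ is a star with support $I_j^*$ and centre $y_j$. Equation (5.1) reads $\sum_j\varepsilon_jP^j=0$.

**Step 3: The self-stress is reduced.** Suppose that $w^j$ and $w^{j'}$ are proportional, with support of size at least three. Then $y_j=y_{j'}$ and $I_j^*=I_{j'}^*$. At most one atom lies at $y_j$, so one of $I_j,I_{j'}$ contains the other. By (2.2), $j=j'$. This proves (R1).

Next let $\{a,b\}$ be a bar of $w^j$, and set $D:=|x_a-x_b|\in(0,\pi)\setminus\{\pi/2\}$. Then $r_{aj}+r_{bj}=D$ and $\chi_a\sin2r_{aj}=\chi_b\sin2r_{bj}$. Therefore
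$$\cot(2r_{aj})=\frac{\chi_a+\chi_b\cos2D}{\chi_b\sin2D}, \tag{5.2}$$
which determines $y_j$. So two elementary stars $w^j,w^{j'}$ with a common bar have $y_j=y_{j'}$. This point is not an atom, and it lies on at most two lines spanned by atoms. Hence one of $I_j,I_{j'}$ contains the other, and again $j=j'$. This proves (R2).

Proposition 4.2 does not apply yet, since the weights $w^j$ vary with $\vec x$.

**Step 4: Semialgebraic dependence.** Let $\rho(\vec x)$ be the list of the following lengths, where $j$ runs over all contacts from Step 1:

- the distances $r_{aj}$, $a\in I_j^*$, if $|I_j^*|\ge3$;
- the distance $D_j:=|x_a-x_b|$, if $I_j^*=\{a,b\}$.

Let $z:=(\cos2\rho,\sin2\rho)$. We claim that there are semialgebraic maps $W$ and $R$ such that on $U$
$$(w^j)_j=W(z),\qquad\rho=R(\vec x,z). \tag{5.3}$$

For $|I_j^*|\ne2$ the column $k_j$ is an affine function of $z$. Let $C(z)$ be the set of $\chi'\in(0,\infty)^n$ that satisfy
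$$\begin{aligned}&\chi'\cdot k_j\le1&&\text{if }|I_j^*|\ne2,\\&\chi_a'\cos(\varphi)^2+\chi_b'\cos(D_j-\varphi)^2\le1\ \text{ for all }\varphi\in\mathbb R&&\text{if }I_j^*=\{a,b\}.\end{aligned}$$
These conditions are semialgebraic in $(\chi',z)$. They hold for $\chi'=\chi$. Indeed, in the second line the left-hand side is then a sinusoid plus a constant, and it has the local, hence global, maximum $1$ at $\varphi=r_{aj}$.

Every $\chi'\in C(z)$ satisfies $\chi'\cdot k_j\le1$ for all $j$. Thus
$$\chi'\cdot u\le\sum_js_j=\chi\cdot u=\sum_a\beta_a\sqrt{u_a}=\sum_a\frac{\beta_a^2}{\chi_a}.$$
By the inequality of arithmetic and geometric means,
$$\sum_a\frac{\beta_a^2}{\chi_a'}\ge\sum_a\big(2\beta_a\sqrt{u_a}-\chi_a'u_a\big)\ge\sum_a\frac{\beta_a^2}{\chi_a},$$
with equality throughout only for $\chi'=\chi$. So $\chi$ is the unique minimizer of $\sum_a\beta_a^2/\chi_a'$ over $C(z)$, and is therefore a semialgebraic function of $z$.

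By (5.2), the same holds for $\cos2r_{aj}$ and $\sin2r_{aj}$ when $|I_j^*|=2$. It then holds for all columns $k_j$. It also holds for $\sigma$, which is determined by the columns, its minimal support and the normalization $\sigma_1=1$. This gives $W$.

For $|I_j^*|\ge3$, the point $y_j$ is the Fermat–Weber point of the $x_a$, $a\in I_j^*$, for the weights $\chi_a\sin2r_{aj}$. So it is a semialgebraic function of $(\vec x,z)$. The $D_j$ are semialgebraic functions of $\vec x$. This gives $R$ and proves (5.3).

**Step 5: Conclusion.** Let $S$ be the set of all triples $(\vec x,\rho,z)$ such that $W(z)$ and $R(\vec x,z)$ are defined, $\rho=R(\vec x,z)$, and $W(z)$ with the signs $\varepsilon_j$ is a reduced self-stress at $\vec x$. This set is semialgebraic. By Steps 2–4 it contains $(\vec x,\rho(\vec x),z(\vec x))$ for all $\vec x\in U$.

Lemma 3.1 with $p=nd$ provides $z^0$ whose section has dimension at least $nd$. This section is a graph over $\vec x$, so its projection to $(\mathbb R^d)^n$ has non-empty interior. On that projection the *fixed* weights $W(z^0)$ form a reduced self-stress. This contradicts Proposition 4.2. ∎

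### 5.2 Examples

In both examples $N=n=3$, $m_a=1$ and $\lambda_i=1/3$.

**Example 5.3 ($d=1$).** We give an explicit instance of the regime found in [10]. Let $\vec x=(-s,0,s)$ with $\cos2s=-1/3$ and $s\in(\pi/4,\pi/2)$. The vector $\chi=(3/4,1/2,3/4)$ solves
$$\sum_a\chi_a=2,\qquad\sum_a\chi_ae^{2\mathrm ix_a}=0.$$
Hence $\sum_a\chi_aK(x_a-y)\le1$ on $\mathbb R$, with equality on $[s-\pi/2,\pi/2-s]$. By Lemma 2.1(3), every measure $\nu$ on this interval with
$$\|\nu\|=\tfrac{14}{27},\qquad\int e^{2\mathrm iy}\,d\nu(y)=\tfrac{10}{27}$$
is a barycenter. The ratio $5/7$ lies in the interior of the convex hull of the arc traced out by $e^{2\mathrm iy}$, so there are infinitely many such measures.

The linear systems for $\chi$ and for the moments are invertible. Thus the conclusion persists for all nearby $\vec x$, and Theorem 5.2 fails for $d=1$.

**Example 5.4 ($d=2$).** The exceptional set can contain configurations in general position. A similar example for Gaussian mixtures appears in [14].

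Let the $x_a$ form an equilateral triangle with side $s$, and set $F_s(y):=\sum_aK(x_a-y)$. For $s\ge\pi$ one has $F_s\le1$. For $s=\pi/2$ the value at the centre is $3\cos(\pi/\sqrt{12})^2>1$. So the smallest $s_*\ge\pi/2$ with $F_{s_*}\le1$ satisfies $s_*>\pi/2$.

For $s\in[\pi/2,s_*)$ there are points with $F_s>1$, and each of them is within $\pi/2$ of two vertices. Letting $s\uparrow s_*$, we obtain a point $y$ with $F_{s_*}(y)=1$ that is not a vertex. Let $y',y''$ be its images under the rotations of the triangle. For $s=s_*$, both
$$\tfrac19(\delta_{x_1}+\delta_{x_2}+\delta_{x_3})\qquad\text{and}\qquad\tfrac19(\delta_y+\delta_{y'}+\delta_{y''})$$
have $u_a=1/9$ and $\chi_a=1$. By Lemma 2.1(3), both are barycenters.

## 6 HK barycenter tree

Following [10], $\nu_t$ is a barycenter *at scale* $t>0$ if its image under $y\mapsto ty$ is a barycenter for the configuration $t\vec x$.

**Corollary 6.1.** *Let $d\ge2$ and fix the masses and weights. For almost every configuration $\vec x$ there is a finite set of scales outside of which $\nu_t$ is unique. This set can be chosen such that on each complementary open interval*
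$$\nu_t=\sum_{j=1}^{n_0}s_j(t)\,\delta_{y_j(t)},$$
*with a constant $n_0\le n$, analytic masses $s_j(t)>0$ and distinct analytic positions $y_j(t)$.*

*Proof.* By Theorem 5.2 and Fubini's theorem, the set $\{t>0:t\vec x\in\mathcal D\}$ is null for almost every $\vec x$. It is definable, hence finite. For all other $t$, the barycenter is unique and comes from a maximizer with at most $n$ atoms. List its atoms in lexicographic order. By Lemma 2.1(3), their number, positions and masses are definable functions of $t$. They are therefore piecewise analytic, with finitely many pieces. ∎

Thus, for a point cloud sampled from a density in dimension $d\ge2$, the number of clusters $n_0(t)$ considered in [10] is almost surely well defined at all but finitely many scales, and changes only finitely often. If a computation on such a cloud appears ambiguous over a whole interval of scales, the cause cannot be non-uniqueness.

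## 7 Conclusion

The diffuse regime of the HK barycenter between finitely many atoms depends on collinearity. Every barycenter is supported on finitely many points and segments. From dimension two onwards, almost every configuration has a single barycenter, and its barycenter tree is piecewise analytic.

Several questions remain open. Our exceptional set depends on the masses and weights, which enter Step 4 of the proof of Theorem 5.2 as constants. Is there one null set that works for all of them? Corollary 6.1 gives no explicit bound on the number of transitions, and it would be useful to know how this number grows with $n$. Finally, on the unit sphere the function $\cos(\operatorname{dist}(x,y))^2$ is a polynomial in $x$ and $y$, so the transcendence argument breaks down. Which Riemannian manifolds share the generic uniqueness property of $\mathbb R^d$, $d\ge2$?
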